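# Active Two-Sample Testing by Betting: A Short Analysis via Optional Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the sequential two-sample test of Hsu and Shekhar [1], which chooses among $K$ data sources by a vanishing $\epsilon$-greedy rule and bets against the null on each observed pair. Their main theorem states that the test has level $\alpha$ and power one, and that its expected stopping time is governed by the most informative source.

We give a short proof of all three statements for the same test. One exponential supermartingale per source bounds the expected number of sub-optimal draws. Stopping the log-wealth then bounds the expected sample size, with no tail estimates. The constants are explicit, and the exploration cost falls from $\tilde O(C^3)$ to $\tilde O(C/L)$. Here $L$ is the known lower bound on the sub-optimality gap and $C\gtrsim K/L^2$ is the exploration constant.

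## I. Introduction

A sequential test that may choose where to sample can save time by favoring informative sources, an idea that goes back to Chernoff [2]. Hsu and Shekhar [1] brought it to nonparametric two-sample testing. They combined the betting test of Shekhar and Ramdas [3] with a decaying $\epsilon$-greedy rule of the kind studied by Auer, Cesa-Bianchi and Fischer [4].

The proof in [1] works at each fixed time and uses thirteen lemmas. It first bounds the tails of the sampling counts, the empirical means, the last mis-ranking time and the number of sub-optimal draws. It then splits the event of not having stopped into three cases, applies Bernstein's inequality to the payoffs and their squares, and sums over time.

We know of no other proof of this theorem. Sandoval, Waudby-Smith and Jordan [5] obtain asymptotically optimal rejection times for a different multi-armed test, and note that their analysis would need nontrivial refinements to handle a learned witness function [5, Remark 2.7]. Zhao [6] proves power one for heterogeneous sources under a separation condition on the sampled sequence, and observes that sharp expected stopping times need further analysis.

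Our proof takes expectations at the stopping time itself, and rests on three observations.

1. The exponential supermartingale of a source contracts by a fixed factor, in conditional mean, whenever that source is drawn. This one inequality controls the selection rule.
2. The wealth at the stopping time is at most $3/(2\alpha)$. Comparing it with one constant bet requires only the *expected* number of sub-optimal draws.
3. A source chosen greedily has an empirical mean at least that of the best source. This gives power one without identifying the best source.

The ingredients are classical. The second observation is Wald's method [7]; see [8] for a recent use with power-one tests. Splitting a wrong choice at a threshold between the means is standard for bandits [9]. The third observation is adapted from analyses of the greedy algorithm [10], [11]. The bound on the betting strategy is due to [12], [13]. Our contribution is to combine these so that the concentration analysis of [1] becomes unnecessary.

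## II. Problem Formulation

The setting is that of [1], with $K\ge2$ sources and $[K]=\{1,\dots,K\}$.

### A. Model and hypotheses

Source $k$ consists of two unknown distributions $P_{k,1},P_{k,2}$ on a space $\mathcal X$. The null $H_0$ says that $P_{k,1}=P_{k,2}$ for all $k$, and $H_1$ is its negation.

### B. Distance measure

Fix a class $\mathcal G$ of functions $g:\mathcal X\to[-1/2,1/2]$. For $(X_{k,1},X_{k,2})\sim P_{k,1}\times P_{k,2}$, put
$$v^{(k)}(g):=g(X_{k,1})-g(X_{k,2})\in[-1,1],\qquad D_k:=\sup_{g\in\mathcal G}\mathbb E\,v^{(k)}(g).$$
Let $a^*$ maximize $D_k$, and write
$$D:=D_{a^*},\qquad r:=D-\max_{k\ne a^*}D_k,\qquad \sigma^2:=\sup_{g\in\mathcal G}\operatorname{Var}v^{(a^*)}(g)\le1.$$
As in [1], a witness function $g^*\in\mathcal G$ attains $D$. The assumptions under $H_1$ are as follows.

**Assumption 1.** $r\ge L$ for a known $L>0$.

**Assumption 2.** $D>0$.

**Assumption 3.** $\mathcal G=-\mathcal G$.

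Assumption 3 gives $|\mathbb E\,v^{(k)}(g)|\le D_k$ for all $g\in\mathcal G$. In particular $D_k\ge0$, so $L\le D\le1$.

### C. Source selection and performance measure

Let $F_t$ be the history through slot $t$, including the decision-maker's randomization. In slot $t$ a source $\delta_t$ is chosen. Given $F_{t-1}$ and the randomized choice $\delta_t=k$, the observed pair has law $P_{k,1}\times P_{k,2}$. We write $v_t^{(k)}(g)$ for $v^{(k)}(g)$ evaluated on this pair.

A test rejects $H_0$ at a stopping time $\tau$. It is judged by $\mathbb P_{H_0}(\tau<\infty)$, $\mathbb P_{H_1}(\tau<\infty)$ and $\mathbb E_{H_1}\tau$.

## III. Oracle Test

Consider an oracle that always draws $a^*$, predicts $g^*$, and bets the constant
$$\bar\lambda:=\frac{D}{2(\sigma^2+D)}\in(0,1/2].$$
Every $g\in\mathcal G$ has $\mathbb E[v^{(a^*)}(g)^2]\le\sigma^2+D^2\le\sigma^2+D$. Hence
$$\mathbb E\big[v^{(a^*)}(g^*)-\bar\lambda\,v^{(a^*)}(g)^2\big]\ge D/2\qquad\text{for all }g\in\mathcal G.\tag{1}$$
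Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the oracle's log-wealth has drift at least $\bar\lambda D/2$. By Wald's identity, its wealth reaches $1/\alpha$ in expected time at most $4(\sigma^2/D^2+1/D)\log\frac3{2\alpha}$.

We will repeat this calculation for the practical test, paying for the learning of the bet, the witness and the source.

## IV. Main Results

### A. The test of Hsu and Shekhar

In slot $t$ the test holds $F_{t-1}$-measurable predictions $g_{k,t}\in\mathcal G$ and an $F_{t-1}$-measurable bet $\lambda_t$. Its payoff, wealth and stopping time are
$$v_t:=v_t^{(\delta_t)}(g_{\delta_t,t}),\qquad W_t:=\prod_{s\le t}(1+\lambda_sv_s),\qquad \tau:=\inf\{t\ge1:W_t\ge1/\alpha\}.$$
For each source, let
$$N_{k,t}:=\sum_{s\le t}\mathbf 1\{\delta_s=k\},\qquad S_{k,t}:=\sum_{s\le t}v_s\mathbf 1\{\delta_s=k\},\qquad \hat\mu_{k,t}:=S_{k,t}/N_{k,t},$$
with $\hat\mu_{k,t}:=-\infty$ when $N_{k,t}=0$.

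*Selection.* An independent coin $J_t$ equals $1$ with probability $\epsilon(t):=\min\{1,C/t\}$ and $0$ otherwise. If $J_t=1$, then $\delta_t$ is uniform on $[K]$. If $J_t=0$, then $\delta_t$ maximizes $\hat\mu_{k,t-1}$, with ties broken arbitrarily. We need only
$$C\ge40K/L^2.$$
The constant in [1] satisfies this, since it exceeds $2560K/L^2$. Its order is $K/L^2+K^2$.

*Betting.* The bets $\lambda_t\in[-1/2,1/2]$ follow the Online Newton Step (ONS), recalled in Appendix A.

*Prediction.* Let $v_t^*:=v_t^{(a^*)}(g^*)$ if $\delta_t=a^*$, and $v_t^*:=0$ otherwise. The regret on the best source is
$$R_t:=\sup_{g\in\mathcal G}\sum_{s\le t:\ \delta_s=a^*}v_s^{(a^*)}(g)-S_{a^*,t}\ \ge\ \sum_{s\le t}v_s^*-S_{a^*,t}.\tag{2}$$
Each source runs Online Gradient Ascent (OGA) on its own samples [1, Remark 2]. As in [1], the only property of OGA that is used is its standard regret bound: for a constant $M$,
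$$R_t\le M\sqrt{N_{a^*,t}}\qquad\text{for all }t.\tag{3}$$
See [14] and [3, Appendix A.4]. For the Euclidean and kernel classes of [3], $M$ is an absolute constant. We write $\kappa:=e^{M^2/4}$.

### B. Main theorem

We use two lemmas. The first is the known guarantee for ONS, reproved in Appendix A for completeness.

**Lemma 1 (ONS competes with every constant bet).** On every sample path, for all $t\ge1$ and $|\lambda|\le1/2$,
$$\log W_t\ge\lambda\sum_{s\le t}(v_s-\lambda v_s^2)-2\log(et).$$

The second controls the selection rule and is proved in Appendix B.

**Lemma 2 (Sub-optimal draws before a stopping time).** Under Assumptions 1–3 and (3), every bounded stopping time $\nu\ge1$ satisfies
$$\mathbb E\sum_{t\le\nu}\mathbf 1\{\delta_t\ne a^*\}\le C\big(\log(e\,\mathbb E\nu)+2\kappa\big).$$

**Theorem 1** (Theorem 1 of [1], with explicit constants). Let $\alpha\in(0,1)$.

- **Level-$\alpha$ property.** For any prediction strategies, any predictable bets in $[-1,1]$ and any selection policy, $\mathbb P_{H_0}(\tau<\infty)\le\alpha$.

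- **Power-one property.** Run the test of Section IV-A with any prediction strategies. If
$$\limsup_{t\to\infty}\frac{R_t-DN_{a^*,t}}t<0\quad\text{almost surely},\tag{4}$$
then $\mathbb P_{H_1}(\tau<\infty)=1$.

- **Expected stopping time.** Under Assumptions 1–3, the test of Section IV-A satisfies
$$\mathbb E_{H_1}\tau\le16\Big(\frac{\sigma^2}{D^2}+\frac1D\Big)\log\frac1\alpha+T_{\rm explore},\qquad T_{\rm explore}:=\frac{24C}L\Big(\log\frac{24C}L+2\kappa\Big).\tag{5}$$
Consequently, for any regret rates $r_t\ge0$,
$$\mathbb E_{H_1}\tau\le32\,t_0+T_{\rm explore},\qquad t_0:=\inf\Big\{t\ge1:D\ge r_t+\sigma\sqrt{\tfrac{\log(t/\alpha)}t}+\tfrac{\log(t/\alpha)}t\Big\}.\tag{6}$$

The proof is in Appendix C.

The bound stated in [1] is $O\big(t_0+\sum_t\mathbb P(R_t/t>r_t)+T_{\rm explore}\big)$, and the proof there evaluates the last term as $\tilde O(C^3)$, or $\tilde O(K^3/L^6)$. Inequality (6) implies that bound and dispenses with its middle term. Treating $M$ as a constant, as [1] does, our exploration cost is $\tilde O(K/L^3+K^2/L)$ for the value of $C$ in [1]. It is $\tilde O(K/L^3)$ for $C=40K/L^2$.

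**Remark 1 (Role of the OGA bound).** Our proof of (5) applies to any predictor satisfying (3). The theorem in [1] does not restate (3), but it concerns the test with OGA, and its proof assumes (3) through Lemmas 2 and 3 of that paper. Some such property is necessary. Appendix D gives a predictor for which $r_t\to0$ and $\sum_t\mathbb P(R_t/t>r_t)<\infty$, yet the test never stops.

## V. Conclusion

The expected stopping time of the active betting test follows from one contraction inequality and Wald's argument, and power one follows from a pathwise property of greedy selection. The predictor and the bettor enter only through their regret bounds, so either can be replaced by another strategy with the same guarantee.

## VI. Appendix

Appendices A and B prove the two lemmas, and Appendix C proves the theorem. Appendix D gives the example for Remark 1 and is not used in any proof. Appendix E states the three textbook facts that we quote.

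### A. ONS betting strategy and proof of Lemma 1

Let $\eta:=2/(2-\log3)\in(2,2.22)$, $\lambda_1:=0$ and $a_0:=1$. ONS sets
$$z_s:=\frac{v_s}{1+\lambda_sv_s},\qquad a_s:=a_{s-1}+z_s^2,\qquad \lambda_{s+1}:=\operatorname{clip}_{[-1/2,1/2]}\Big(\lambda_s+\eta\frac{z_s}{a_s}\Big).$$
(Definition 2 of [1] prints a minus sign in the last update. This is a misprint: payoffs $v_s\equiv1$ would then drive the wealth to zero, contrary to the wealth bound stated there.)

We follow [12], [13]. Put $u_s:=(\lambda-\lambda_s)z_s$, so that $1+u_s=(1+\lambda v_s)/(1+\lambda_sv_s)\in[1/3,3]$. Then
$$u_s-\log(1+u_s)=u_s^2\int_0^1\frac{y\,dy}{1+u_sy}\ge u_s^2\int_0^1\frac{y\,dy}{1+2y}=\frac{u_s^2}{2\eta}.$$
Clipping does not increase the distance to $\lambda$. Hence $\Phi_s:=a_{s-1}(\lambda_s-\lambda)^2$ satisfies $\Phi_{s+1}\le\Phi_s+u_s^2-2\eta u_s+\eta^2z_s^2/a_s$. Together these give
$$\log(1+u_s)\le\frac{\Phi_s-\Phi_{s+1}}{2\eta}+\frac\eta2\cdot\frac{z_s^2}{a_s}.$$
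Sum over $s\le t$, using $\Phi_1\le1/4$, $z_s^2/a_s\le\log(a_s/a_{s-1})$ and $a_t\le5t$:
$$\sum_{s\le t}\log(1+\lambda v_s)-\log W_t\le\frac1{8\eta}+\frac\eta2\log(5t)\le2\log(et).$$
Finally, $\log(1+\lambda v_s)\ge\lambda v_s-\lambda^2v_s^2$. ∎

### B. Proof of Lemma 2

Let $\rho:=L/3$, and define
$$\xi_t:=\begin{cases}D-\rho-v_t^*&\text{if }\delta_t=a^*,\\ v_t-(D-2\rho)&\text{if }\delta_t\ne a^*,\end{cases}\qquad Z_{k,t}:=\exp\Big(\rho\sum_{s\le t}\xi_s\mathbf 1\{\delta_s=k\}\Big).$$

*A wrong greedy choice makes some $Z$ large.* If $k\ne a^*$ and $\hat\mu_{k,t}\ge D-2\rho$, then $Z_{k,t}\ge1$. If $\hat\mu_{a^*,t}<D-2\rho$, then (2) and (3) give $\sum_{s\le t}v_s^*\le(D-2\rho)N+M\sqrt N$, where $N:=N_{a^*,t}\ge0$. In that case
$$\log Z_{a^*,t}\ge\rho^2N-M\rho\sqrt N\ge-M^2/4,$$
that is, $\kappa Z_{a^*,t}\ge1$. A greedy choice of $k\ne a^*$ requires one of these two cases to hold in the preceding slot. Therefore
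$$\mathbf 1\{\delta_t\ne a^*\}\le J_t+\kappa Z_{a^*,t-1}+\sum_{k\ne a^*}Z_{k,t-1}\mathbf 1\{\delta_t=k\}.\tag{7}$$

*Each draw contracts $Z$.* Given $F_{t-1}$ and $\delta_t$, the variable $\xi_t$ lies in an interval of length 2. Its conditional mean is at most $-\rho$, because $D_k\le D-3\rho$ for $k\ne a^*$. Hoeffding's lemma and $L\le1$ give
$$\mathbb E[e^{\rho\xi_t}\mid F_{t-1},\delta_t]\le e^{-\rho^2/2}\le1-\frac{L^2}{20}\le1-\frac{2K}C.$$
Thus, for every $k\in[K]$,
$$\mathbb EZ_{k,t}\le\mathbb EZ_{k,t-1}-\frac{2K}C\,\mathbb E\big[Z_{k,t-1}\mathbf 1\{\delta_t=k\}\big].\tag{8}$$

For $k\ne a^*$, sum (8) over $t$. Since $Z_{k,0}=1$ and $Z_{k,t}\ge0$,
$$\sum_{t\ge1}\mathbb E\big[Z_{k,t-1}\mathbf 1\{\delta_t=k\}\big]\le\frac C{2K}.$$

For $k=a^*$, insert $\mathbb P(\delta_t=a^*\mid F_{t-1})\ge\epsilon(t)/K\ge C/(K(C+t))$ into (8):
$$\mathbb EZ_{a^*,t}\le\Big(1-\frac2{C+t}\Big)\mathbb EZ_{a^*,t-1}\le\Big(\frac{C+t-1}{C+t}\Big)^2\mathbb EZ_{a^*,t-1}.$$
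So $\mathbb EZ_{a^*,t}\le C^2/(C+t)^2$, and $\sum_{t\ge0}\mathbb EZ_{a^*,t}\le1+C$.

Lastly, $\{\nu\ge t\}\in F_{t-1}$, so Jensen's inequality gives
$$\mathbb E\sum_{t\le\nu}J_t=\mathbb E\sum_{t\le\nu}\epsilon(t)\le C\,\mathbb E\log(e\nu)\le C\log(e\,\mathbb E\nu).$$
Sum (7) over $t\le\nu$, take expectations, and use $\kappa(1+C)+C/2\le2\kappa C$. ∎

### C. Proof of Theorem 1

#### 1) Level-$\alpha$ property

Under $H_0$ we have $\mathbb E[v_t\mid F_{t-1},\delta_t]=0$. Also $\lambda_t$ is predictable and $|\lambda_tv_t|\le1$. So $(W_t)$ is a nonnegative martingale with $W_0=1$, and Ville's inequality gives the claim. ∎

#### 2) Power-one property

For OGA under Assumptions 1–3, this already follows from (5). The following argument covers every predictor satisfying (4).

Let $Q_t:=\sum_{s\le t}J_s$. Since $\sum_{s\le t}\epsilon(s)=o(t)$, the martingale strong law gives, almost surely,
$$Q_t=o(t),\qquad\sum_{s\le t}v_s^*=DN_{a^*,t}+o(t).$$
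Fix a path on which these relations and (4) hold. By (2), there are $\theta\in(0,1]$ and an integer $T\ge1$ such that $S_{a^*,t}\ge\theta t$ for all $t\ge T$. In particular $\hat\mu_{a^*,t}\ge\theta$ for all $t\ge T$.

Fix $k$ and $t$. Let $s$ be the last slot in $(T,t]$ in which $k$ was chosen greedily, or $s=1$ if there is none. In either case $S_{k,s-1}-\theta N_{k,s-1}\ge0$. In slots $s,\dots,t$, source $k$ is drawn at most $T+Q_t$ times, and each draw lowers this difference by at most 2. Summing over $k$ gives
$$\sum_{s\le t}v_s\ge\theta t-2K(T+Q_t)=\theta t-o(t).$$
Lemma 1 holds pathwise, so we may take $\lambda=\theta/2$. This yields $\log W_t\ge\theta^2t/4-o(t)\to\infty$, and hence $\tau<\infty$. ∎

#### 3) Expected stopping time

Fix $n\ge1$, and let $\nu:=\min\{\tau,n\}$ and $x:=\mathbb E\nu$. We bound
$$Y:=\mathbb E\sum_{t\le\nu}(v_t-\bar\lambda v_t^2)$$
from both sides.

*Upper bound.* Since $W_{\nu-1}<1/\alpha$, we have $W_\nu\le3/(2\alpha)$. Apply Lemma 1 at time $\nu$ with $\lambda=\bar\lambda$, and then Jensen's inequality. Using $3/\bar\lambda\le12/D\le C$,
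$$Y\le\frac{\log(1/\alpha)+3\log(ex)}{\bar\lambda}\le\frac{\log(1/\alpha)}{\bar\lambda}+C\log(ex).$$

*Lower bound.* In the slots with $\delta_t=a^*$, replace the linear term $v_t$ by $v_t^*$. By (2) and (3), this raises the sum by at most $M\sqrt\nu$.

Condition on $F_{t-1}$ and $\delta_t$. If $\delta_t=a^*$, the new summand has mean at least $D/2$ by (1). Otherwise it is at least $-3/2\ge D/2-2$. Since $\{\nu\ge t\}\in F_{t-1}$,
$$Y\ge\frac{Dx}2-2\,\mathbb E\sum_{t\le\nu}\mathbf 1\{\delta_t\ne a^*\}-M\sqrt x\ \ge\ \frac{Dx}4-2C\log(ex)-5\kappa C.$$
The last step uses Lemma 2 and $M\sqrt x\le Dx/4+M^2/D\le Dx/4+\kappa C$, where $M^2\le4\kappa$ and $4/D\le C$.

*Solving for $x$.* The two bounds give
$$\frac{Dx}4\le\frac{\log(1/\alpha)}{\bar\lambda}+3C\log(ex)+5\kappa C.$$
Apply $\log(ex)\le x/y+\log y$ with $y=24C/D$, and rearrange:
$$x\le\frac8{\bar\lambda D}\log\frac1\alpha+\frac{24C}D\Big(\log\frac{24C}D+2\kappa\Big).$$
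Here $8/(\bar\lambda D)=16(\sigma^2/D^2+1/D)$ and $D\ge L$. Letting $n\to\infty$ proves (5) by monotone convergence.

Finally, $r_t\ge0$ and $\log(t/\alpha)\ge\log(1/\alpha)$. So the definition of $t_0$ forces both $t_0\ge\sigma^2D^{-2}\log(1/\alpha)$ and $t_0\ge D^{-1}\log(1/\alpha)$. Thus (5) implies (6). ∎

### D. Example for Remark 1

Take $K=2$, $\mathcal X=\{0,1\}$ and $\mathcal G=\{g,-g,0\}$, where $g(x)=x-1/2$. Source 1 always returns $(1,0)$ and source 2 always returns $(0,0)$. Assumptions 1–3 hold with $a^*=1$ and $D=r=L=1$.

Let source 1 predict $-g$ at its first draw and $0$ afterwards. The only nonzero payoff occurs at that first draw, when the ONS bet is still $0$. Hence $W_t\equiv1$ and $\tau=\infty$.

Let $U$ be the first slot in which source 2 is drawn. For $t\ge U$ we have $\hat\mu_{1,t}<0=\hat\mu_{2,t}$, so after slot $U$ source 1 is drawn only by exploration. With $Q_t=\sum_{s\le t}J_s$, this gives $R_t\le1+N_{1,t}\le1+U+Q_t$. Moreover,
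$$\mathbb P(U>\sqrt t)\le\prod_{s\le\sqrt t}\Big(1-\frac{\epsilon(s)}2\Big)=O(t^{-C/4}),\qquad \mathbb P(Q_t>\sqrt t)\le e^{-\sqrt t}\,\mathbb Ee^{Q_t}\le e^{-\sqrt t}(et)^{2C}.$$
Both bounds are summable, since $C\ge80$. So $r_t=3/\sqrt t$ has $\sum_t\mathbb P(R_t/t>r_t)<\infty$ and $t_0<\infty$, although $\mathbb E\tau=\infty$.

### E. Technical lemmas

**Ville's inequality.** A nonnegative supermartingale with $W_0=1$ satisfies $\mathbb P(\exists t:W_t\ge1/\alpha)\le\alpha$.

**Hoeffding's lemma.** If $\xi$ takes values in an interval of length 2, then $\mathbb Ee^{\rho\xi}\le\exp(\rho\,\mathbb E\xi+\rho^2/2)$ for all real $\rho$.

**Martingale strong law.** If $(d_t)$ is a uniformly bounded martingale difference sequence, then $t^{-1}\sum_{s\le t}d_s\to0$ almost surely.
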